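# Global Efficiency of Local Optima and Price Equilibria for the Multi-Cell Downlink With Maximum Data Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far a local solution of the joint power, rate, and base-station assignment problem in a multi-cell CDMA downlink can be from the global optimum. We assume path loss with exponent $\alpha$ in an arbitrary metric space, bounded shadowing, imperfectly orthogonal codes, and concave throughput functions that have comparable slopes and saturate at a bounded SINR. We show that, if power carries a suitable reserve price, every price equilibrium is within a factor $O(1+\log\Delta)$ of the best throughput attainable for the mobiles in coverage. Here $\Delta$ is the spread of their effective distances to their strongest base-stations. The bound is tight, is independent of the numbers of cells and mobiles, and covers every stationary point under strongest-server assignment. On regular planar layouts, the factor is constant and no reserve price is needed. For Shannon rates capped at SINR $\Gamma$ on such layouts, the worst stationary point loses a factor $\Gamma^{1/\alpha}$, up to a logarithm. Hence, the limit on data rates is essential. Finally, operating every base-station at full power can lose a factor polynomial in the number of cells, whatever the assignment.**

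***Index Terms*—Base-station assignment, CDMA networks, local optima, nonconvex optimization, power and rate allocation, pricing.**

## I. Introduction

In a cellular downlink, power that serves one mobile interferes with all the others. Maximizing throughput over powers, rates, and assignments is therefore a nonconvex problem, and practical algorithms stop at a point where no small change is profitable. Such algorithms are trustworthy only if these points are good.

Hanly [2] and Yates and Huang [3] solve joint power control and assignment for the uplink with fixed targets on the signal to interference and noise ratio (SINR). Lee, Mazumdar, and Shroff [1] consider the code division multiple access (CDMA) downlink with a maximum data rate for each mobile. Within one cell, their pricing algorithm loses at most the throughput of one mobile. Across cells, they keep every base-station at full power and use the prices to reassign mobiles. They note that the resulting operating point may be inefficient, and they give no network-wide guarantee.

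For arbitrary path gains, Luo and Zhang [4] prove that sum-rate maximization is NP-hard, and Sun *et al.* [5] prove the same for max-min fair downlink assignment. Qian *et al.* [6] compute global optima for small networks. Large networks are handled by local methods, such as the interference pricing of Huang *et al.* [7], WMMSE [8], and fractional programming [9]. Apart from special cases, such as utilities that are concave in logarithmic variables, the guarantees for these methods concern only convergence to a stationary point.

Another line of work uses the geometry of path loss for a fixed set of links. Kesselheim gives centralized algorithms with a constant ratio for SINR thresholds [10] and a logarithmic ratio for flexible rates [11]. The latter requires utilities that vanish below SINR 1, which excludes the usual CDMA regime. Closest to our work, Andrews and Dinitz [12] and Ásgeirsson and Mitra [13] study games in which selfish links with preset powers and SINR thresholds decide whether to transmit. In [13], no-regret play is within a factor of the optimum that is logarithmic in the spread of link lengths. Suitable preset powers reduce the loss from forgoing power control to a doubly logarithmic factor [14]. These results concern purpose-built algorithms and games, and they do not bound the local optima of the throughput itself.

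In this paper, we bound all of those local optima at once. We work in the model of [1], with the assumptions listed in Section II.

- First, we show that *a price equilibrium can be more than a logarithmic factor from optimal only if many base-stations transmit at full power*. A reserve price removes this exception. The comparison is with the joint optimum over all assignments, powers, and rates.
- Further, on regular planar layouts, every equilibrium is within a constant factor of optimal, however high the signal to noise ratio (SNR).
- Finally, for Shannon rates on such layouts with strongest-server assignment, we find the exact exponent with which the worst-case loss grows in the SINR cap. Without a cap, a strict local maximum on a square grid of $B$ cells can lose a factor of order $B/\log B$.

To our knowledge, these are the first guarantees independent of network size that hold at every stationary point of nonconvex multi-cell throughput maximization under geometric path loss. In [1], maximum data rates decide whether a cell should serve one mobile or several. Our results show that they also govern how bad a local optimum of the whole network can be.

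Section II gives the model, and Section III defines price equilibria. Section IV contains the efficiency bounds, and Section V shows that they are sharp. Section VI concludes, and the proofs follow in the appendices.

## II. System Model

We consider one time slot in a network of $B$ base-stations and $M$ mobiles, all with single antennas. The nodes lie in a metric space with distance $d$. Nodes may share a location, except that no mobile is located at a base-station. The path gain from base-station $h$ to mobile $i$ is

$$G_{ih}=K_{ih}\,d(i,h)^{-\alpha},\qquad 1\le K_{ih}\le\kappa,$$

where $\alpha>0$ and the shadowing factors $K_{ih}$ are otherwise arbitrary. We use the following notation.

| Symbol | Meaning |
|---|---|
| $N>0$ | noise power |
| $\theta\in(0,1]$ | orthogonality factor |
| $a(i),\ p_i$ | base-station and power assigned to mobile $i$ |
| $P_h=\sum_{a(i)=h}p_i$ | total power of base-station $h$, at most $P_T$ |
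| $k(i),\ g_i$ | a strongest base-station for mobile $i$, and its gain $\max_hG_{ih}$ |
| $\ell_i=g_i^{-1/\alpha}$ | effective distance from mobile $i$ to $k(i)$ |

The interference, the SINR, and the total received power at mobile $i$ are

$$I_i=N+\sum_{h\ne a(i)}G_{ih}P_h+\theta G_{ia(i)}(P_{a(i)}-p_i),\qquad x_i=\frac{G_{ia(i)}p_i}{I_i},\qquad T_i=N+\sum_hG_{ih}P_h .$$

Hence,

$$I_i\le T_i\le (x_i+1/\theta)I_i. \tag{1}$$

At its best data rate, mobile $i$ obtains throughput $U_i=u_i(x_i)$. We write $U=\sum_iU_i$.

*Assumptions:*

(a) $u_i$ is concave, nondecreasing, and Lipschitz, with $u_i(0)=0$.

(b) $u_i$ is constant on $[\bar x_i,\infty)$, where $0<\bar x_i\le\Gamma$.

(c) In suitable units, $x\le u_i(x)\le\rho x$ for $0\le x\le\bar x_i$.

We put $\varphi=\Gamma+1/\theta$. The individual caps $\bar x_i$ may be arbitrarily small and arbitrarily different.

*Remark 1:* In [1], $u_i(x)=\max_{R\le R_i^{\max}}Rf_i(Wx/R)$, where $W$ is the chip rate and $f_i$ is the packet success probability. Suppose that $f_i$ is sigmoidal and that $\gamma_i^*$ maximizes $f_i(\gamma)/\gamma$. Then $u_i$ is linear until the rate reaches $R_i^{\max}$, and it follows the concave part of $f_i$ afterwards, which gives (a). Assumption (b) amounts to holding $f_i$ constant above a target $\bar\gamma_i\ge\gamma_i^*$. This changes throughputs by at most the packet error rate at the target. Then $\bar x_i=R_i^{\max}\bar\gamma_i/W$, and $\rho$ depends on the transmission schemes but not on the maximum rates.

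Fix $\sigma>0$. Mobile $i$ is *covered* if $g_iP_T\ge\sigma N$. We assume that some mobile is covered; uncovered mobiles may be present and may be served. Our benchmark is the joint problem

$$\text{(A)}\qquad U^*=\max_{a,\,p}\ \sum_{i\text{ covered}}u_i(x_i)\quad\text{subject to}\quad p\ge0,\ \ P_h\le P_T\ \text{ for all }h.$$

Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme values of $\ell_i$ among covered mobiles, and let $\Delta=\ell_{\max}/\ell_{\min}$. For nodes $y,z$ and $r>0$, define

$$\psi_r(y,z)=\bigl(1+d(y,z)/r\bigr)^{-\alpha},\qquad D(r)=\max_y\sum_h\psi_r(y,h).$$

Thus, $D(r)$ measures how crowded the base-stations are at scale $r$. The number of relevant scales is

$$L=1+\min\Bigl\{\log_2\Delta,\ \inf_{0<r\le\ell_{\max}}\bigl[D(r)+\log_2(\ell_{\max}/r)\bigr]\Bigr\}.$$

*Definition 1:* A network is *$\beta$-regular* if it lies in the Euclidean plane, $\alpha>2$, all mobiles are covered, and there is a $\delta>0$ such that base-stations are at least $\delta$ apart and every mobile is within $\beta\delta$ of one.

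Square and hexagonal layouts are examples, with any number of covered mobiles placed anywhere in the cells. In a $\beta$-regular network, a disc of radius $t\ell_{\max}$ contains $O(1+t^2)$ base-stations. Hence, $D(\ell_{\max})$ and $L$ are bounded in terms of $\alpha$ and $\beta$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\kappa$. Their values may change from line to line.

## III. Price Equilibria

Let $\omega_i\ge0$ be a supergradient of $u_i$ at $x_i$. The marginal loss of mobile $j$ from interference, and the marginal damage caused by base-station $h$, are

$$\pi_j=\frac{\omega_jx_j}{I_j},\qquad E_h=\sum_{j:\,a(j)\ne h}\pi_jG_{jh}+\theta\sum_{j:\,a(j)=h}\pi_jG_{jh}.$$

The quantities $\pi_j$ are the interference prices of [7]. We also allow a *reserve price* $\eta\ge0$ per unit power, in the spirit of the linear pricing of [15].

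*Definition 2:* A feasible allocation $(a,p)$ is a *price equilibrium* if there are supergradients $\omega_i$, prices $\lambda_h$, and surcharges $\mu_h\ge0$, with $\mu_h=0$ unless $P_h=P_T$, such that for all $i$ and $h$:

(P1) $\ \omega_i(1+\theta x_i)G_{ia(i)}/I_i\le\lambda_{a(i)}$, with equality if $p_i>0$;

(P2) $\ \lambda_{a(i)}/G_{ia(i)}\le\lambda_{k(i)}/g_i$;

(P3) $\ \eta+\mu_h\le\lambda_h\le\eta+\mu_h+E_h$.

The equilibrium is *exact* if $\lambda_h=\eta+\mu_h+E_h$ for all $h$.

Condition (P1) is the first-order condition of a mobile that maximizes throughput minus payment while taking the total power of its cell as given, as in [1]. By (P2), a mobile leaves its strongest base-station only if received power is no more expensive elsewhere. This holds for the strongest-server assignment $a=k$. It also holds for the load-aware rule that minimizes $\lambda_h/G_{ih}$, which differs from the reassignment rule of [1]. By (P3), a base-station may charge for any part of the damage it causes, so interference reports may be incomplete or absent.

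For a fixed assignment, consider

$$\text{(B)}\qquad\max_p\ U-\eta\sum_hP_h\quad\text{subject to}\quad p\ge0,\ \ P_h\le P_T\ \text{ for all }h.$$

A *stationary point* satisfies the Karush–Kuhn–Tucker (KKT) conditions of (B) in the variables $p$, with supergradients in place of the derivatives of the $u_i$. Every local maximum is stationary, by the nonsmooth chain rule [16]. Methods that work with amplitudes $\sqrt{p_i}$ have additional degenerate stationary points, such as $p=0$, which we do not count.

*Proposition 1:* If $a=k$, every stationary point of (B) is an exact price equilibrium. In particular, price equilibria exist.

*Proof:* See Appendix I. ■

## IV. Study of the Efficiency of Equilibria

### A. General Networks

Define

$$Q_h=\frac{P_T}{\sigma}+\sum_{h'}P_{h'}\psi_{\ell_{\max}}(h,h'),\qquad F=\sum_h\min\{1,\mu_hQ_h\}.$$

Note that $F$ is at most the number of base-stations at full power.

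*Theorem 1:* There are constants $c_0,C>0$, depending only on $\alpha$ and $\kappa$, with the following property. If (a)–(c) hold and $\eta P_T\le c_0\sigma$, then every price equilibrium satisfies

$$U^*\le C\rho\varphi L\,(\varphi U+F).$$

*Proof:* See Appendices II and III. ■

The proof charges each poorly served mobile to throughput that the equilibrium delivers elsewhere. The main obstacle does not arise in the games of [12], [13]. A mobile with negligible throughput can announce an enormous interference price, and such prices can propagate from cell to cell. We show that *prices cannot build up inside a region that carries little traffic* (Lemma 2). The rate caps then bound, in terms of $U$, the prices imposed on that region from outside.

The term $F$ can be removed in three situations.

*Corollary 1:* Under the hypotheses of Theorem 1,

$$U^*\le C\rho\varphi^2(1+1/\sigma)\,L\,U$$

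in each of the following cases.

(i) The reserve price is $\eta=c_0\sigma/P_T$.

(ii) The equilibrium is exact and $G_{jh}P_T\ge\sigma N$ for all $j$ and $h$.

(iii) The network is $\beta$-regular. In this case, $C$ also depends on $\beta$, and the factor $L$ can be omitted.

*Proof:* See Appendix III. ■

Case (i) applies to every layout, and its reserve price needs no knowledge of locations or loads. Cases (ii) and (iii) allow $\eta=0$, so they cover every local maximum of the unmodified throughput under strongest-server assignment. Together with Proposition 1, case (i) also limits the value of load balancing. Once powers are optimized, no assignment improves the throughput of the covered mobiles by more than the above factor over strongest-server assignment.

*Remark 2:* For fixed $\alpha$, the constants $C$ and $1/c_0$ in the proofs are polynomial in $\kappa$. For log-normal shadowing of fixed variance, as used in [1], the ratio of the extreme shadowing factors is $\exp(O(\sqrt{\log MB}))$ with probability tending to one. Hence, these constants become $(MB)^{o(1)}$.

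### B. Shannon Rates on Regular Layouts

Corollary 1 is intended for bounded $\Gamma$, as in CDMA. For large caps and logarithmic rates, a much sharper dependence holds.

*Theorem 2:* Let the network be $\beta$-regular, and let $u_i(x)=\ln(1+\min\{x,\bar x_i\})$ with $\bar x_i\le\Gamma$ and $\Gamma\ge2$. If $a=k$ and $\eta=0$, then every price equilibrium, and hence every stationary point of the sum rate, satisfies

$$U^*\le C\,\Gamma^{1/\alpha}\,U,$$

where $C$ depends only on $\alpha,\kappa,\theta,\sigma$, and $\beta$.

*Proof:* See Appendix IV. ■

For uncapped rates, Theorem 2 applies with $\Gamma=2+\max_ig_iP_T/N$, since no SINR can reach this value.

## V. Study of the Worst Cases

In this section, $\kappa=\theta=\sigma=N=1$, and local maxima refer to (B) with $a=k$. We first show that the factor $L$ is necessary.

*Proposition 2:* Let $u_i(x)=\min\{x,1\}$. For every $\alpha>0$ and $n\ge1$, there is a network on a line with $\eta P_T=c_0$ and $L\le1+\log_2\Delta\le Cn$ that has a strict local maximum with $U<2$, although $U^*\ge n$.

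*Proof:* See Appendix V. ■

Next, the exponent in Theorem 2 is exact.

*Proposition 3:* Let $\alpha>2$, $\eta=0$, and $u_i(x)=\ln(1+\min\{x,\Gamma\})$, where $\Gamma=5(8n)^{2\alpha}$. There is a $1$-regular network on an $n\times n$ grid that has a strict local maximum with

$$U^*/U\ge c\,\Gamma^{1/\alpha}/\ln\Gamma .$$

The same point is a strict local maximum for uncapped rates.

*Proof:* See Appendix VI. ■

Since $B=n^2$, the loss without a cap is of order $B/\log B$. Regular geometry alone therefore does not exclude bad local optima.

Finally, the term $F$ cannot be deleted from Theorem 1, and reassignment cannot repair the full-power strategy.

*Proposition 4:* Let $\alpha>1$, $\eta=0$, and $u_i(x)=\min\{x,1\}$. For arbitrarily large $B$, there is a network on a line with $L=1$ and $U^*\ge cB^{1/(\alpha+1)}$ in which every allocation with all base-stations at full power has $U<3$, whatever the assignment. One such allocation is a strict local maximum.

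*Proof:* See Appendix VII. ■

## VI. Conclusion

Under geometric path loss with bounded shadowing, rate caps, and comparable mobiles, every price equilibrium with a suitable reserve price is within a logarithmic factor of the joint optimum. On regular layouts, the factor is constant. Any algorithm that reaches such an equilibrium inherits these guarantees from every starting point. The examples show that the logarithm, the rate caps, and some control of full-power transmission are all needed.

The results describe growth rates, and the constants are large and have not been optimized. We have not treated convergence times, perfectly orthogonal codes, multiple antennas, or priority weights of unbounded ratio.

## Appendix I: Proof of Proposition 1

Let $h=a(i)$. We have $\partial x_i/\partial p_i=G_{ih}/I_i$. For $j\ne i$, we have $\partial x_j/\partial p_i=-G_{jh}x_j/I_j$, multiplied by $\theta$ if $a(j)=h$. Hence,

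$$\sum_j\omega_j\frac{\partial x_j}{\partial p_i}=\frac{\omega_iG_{ih}}{I_i}-(E_h-\theta\pi_iG_{ih})=\frac{\omega_i(1+\theta x_i)G_{ih}}{I_i}-E_h .$$

The KKT conditions say that this is at most $\eta+\mu_h$, with equality if $p_i>0$, where $\mu_h$ is the multiplier of the power limit. This is (P1) with $\lambda_h=\eta+\mu_h+E_h$. Condition (P2) is trivial for $a=k$. A maximizer of (B) exists by compactness. ■

## Appendix II: Estimates for the Prices

In this appendix, we fix a price equilibrium and use only assumptions (a) and (b). Put

$$\hat x_j=\min\{x_j,\bar x_j\},\qquad A=2(1+\kappa^{1/\alpha}),\qquad C_1=2\kappa\bigl(A(A+2)\bigr)^\alpha,\qquad c_0=\frac1{4C_1}.$$

The path-gain model and the triangle inequality give

$$d(i,k(i))\le\kappa^{1/\alpha}\ell_i,\qquad \psi_r(y,z)\le\bigl(1+d(y,y')/r\bigr)^\alpha\psi_r(y',z). \tag{2}$$

Since $d(j,h)\le2\max\{d(i,j),d(i,h)\}$, the smaller of $\psi_r(i,j)$ and $\psi_r(i,h)$ is at most $2^\alpha\psi_r(j,h)$. Also, $r^{-\alpha}\psi_r(j,h)\le G_{jh}$. Therefore,

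$$r^{-\alpha}\psi_r(i,j)\psi_r(i,h)\le2^\alpha G_{jh}\bigl(\psi_r(i,j)+\psi_r(i,h)\bigr). \tag{3}$$

This is a version of the 3G inequality of potential theory.

*Lemma 1:*

(i) $\omega_jg_j\le\lambda_{k(j)}I_j$ and $\pi_jg_j\le\hat x_j\lambda_{k(j)}$.

(ii) $\pi_jT_j\le\varphi U_j$ and $\sum_h\lambda_hP_h\le\varphi U$.

(iii) If the equilibrium is exact, then $\sum_h(\eta+\mu_h)P_h=N\sum_j\pi_j$.

*Proof:* If $\omega_j>0$, then $x_j=\hat x_j\le\Gamma$ by (b). Moreover, $\omega_jx_j\le U_j$ by concavity.

Conditions (P1) and (P2) give $\omega_j/I_j\le\lambda_{a(j)}/G_{ja(j)}\le\lambda_{k(j)}/g_j$. This and its product with $x_j$ prove (i).

By (1), $\pi_jT_j\le\omega_jx_j(x_j+1/\theta)\le\varphi U_j$. By (P1),

$$\lambda_hP_h=\sum_{a(j)=h}\omega_jx_j(1+\theta x_j), \tag{4}$$

and $1+\theta\Gamma\le\varphi$. This proves (ii).

Finally,

$$\sum_hE_hP_h=\sum_j\pi_j(I_j-N+\theta x_jI_j)=\sum_j\omega_jx_j(1+\theta x_j)-N\sum_j\pi_j .$$

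Subtracting this from the sum of (4) over $h$ proves (iii). ■

The next proof weights each price by the distance to the boundary of a ball. We borrow this device from interior estimates for elliptic equations [17].

*Lemma 2:* Let $i$ be a mobile, let $r\ge\ell_i$, and let $\mathcal B$ be the open ball of radius $Ar$ around $i$. If $\sum_{j\in\mathcal B}\hat x_j\le2^{-\alpha-1}$, then

$$\lambda_{k(i)}\le C_1\Bigl(\eta+\sum_{h\in\mathcal B}\mu_h+r^{-\alpha}\sum_j\pi_j\psi_r(i,j)\Bigr).$$

*Proof:* Let $t(y)=\max\{0,Ar-d(i,y)\}$ and $\Lambda=\max_h\lambda_ht(h)^\alpha$. By (2), $t(k(i))\ge r$, so $\lambda_{k(i)}\le\Lambda r^{-\alpha}$. We may assume that $\Lambda>0$. Let $h$ attain the maximum, so that $h\in\mathcal B$, and write $t=t(h)$. By (P3),

$$\Lambda\le(\eta+\mu_h)(Ar)^\alpha+\sum_j\pi_jG_{jh}t^\alpha. \tag{5}$$

First, consider a mobile $j$ with $d(j,h)\le t/A$. It lies in $\mathcal B$. Since $G_{jk(j)}\ge G_{jh}$, we have $d(j,k(j))\le\kappa^{1/\alpha}d(j,h)$. Hence, $d(h,k(j))\le t/2$ and $t(k(j))\ge t/2$. By Lemma 1(i),

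$$\pi_jG_{jh}t^\alpha\le\hat x_j\lambda_{k(j)}t^\alpha\le2^\alpha\hat x_j\Lambda .$$

These mobiles together contribute at most $\Lambda/2$ to (5).

For any other mobile $j$, we have $t/d(j,h)<A$, and thus

$$\frac{t}{d(j,h)}\Bigl(1+\frac{d(i,j)}r\Bigr)\le\frac{t}{d(j,h)}\Bigl(1+A+\frac{d(j,h)}r\Bigr)\le A(A+2).$$

Hence, $G_{jh}t^\alpha\le\kappa(A(A+2))^\alpha\psi_r(i,j)$. Substituting both bounds into (5) and solving for $\Lambda$ proves the lemma. ■

*Lemma 3:* Suppose that $\eta P_T\le c_0\sigma$. Let $i$ be a covered mobile with $\omega_i\ge1/2$, let $\ell_i\le r\le\ell_{\max}$, and write $\psi=\psi_r$. Then

$$\begin{aligned}c\le{}&\sum_j\bigl(\min\{1,\hat x_j\}+N\pi_j\bigr)\psi(i,j)+\sum_h\bigl(\eta P_h+\min\{1,\mu_hQ_h\}\bigr)\psi(i,h)\\&+r^{-\alpha}\sum_{j,h}\pi_jP_h\,\psi(i,j)\psi(i,h).\end{aligned}\tag{6}$$

*Proof:* Let $\Phi$ be the right side of (6), and let $\mathcal B$ be as in Lemma 2. On $\mathcal B$, we have $\psi(i,\cdot)\ge(1+A)^{-\alpha}$. Hence, (6) holds if $\sum_{j\in\mathcal B}\hat x_j>2^{-\alpha-1}$, or if $\mu_hQ_h\ge1$ for some $h\in\mathcal B$. Suppose that neither is the case.

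Since $g_i$ is the largest gain of mobile $i$ and $g_i\ge r^{-\alpha}$,

$$G_{ih}/g_i\le\min\{1,\kappa(r/d(i,h))^\alpha\}\le2^\alpha\kappa\,\psi(i,h).$$

Lemma 1(i) and Lemma 2 now give

$$\frac12\le\frac{\lambda_{k(i)}T_i}{g_i}\le C_1\Bigl(\eta+\sum_{h\in\mathcal B}\mu_h+r^{-\alpha}\sum_j\pi_j\psi(i,j)\Bigr)\Bigl(\frac N{g_i}+2^\alpha\kappa\sum_{h'}P_{h'}\psi(i,h')\Bigr).$$

We expand the first bracket and use $N/g_i\le\min\{P_T/\sigma,\ Nr^\alpha\}$.

- The term $\eta$ contributes at most $C_1\eta P_T/\sigma+C\Phi\le1/4+C\Phi$.
- For $h\in\mathcal B$, the second bracket is at most $CQ_h$, by (2) and $\psi_r\le\psi_{\ell_{\max}}$. Hence, the surcharges contribute at most $C\sum_{h\in\mathcal B}\mu_hQ_h\le C\Phi$.
- The last term contributes at most a constant times the sum of $\sum_jN\pi_j\psi(i,j)$ and the final term of (6). This is at most $C\Phi$.

Therefore, $1/4\le C\Phi$. ■

## Appendix III: Proofs of Theorem 1 and Corollary 1

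Fix an optimal allocation for (A), and mark its quantities with an asterisk. Let

$$e_i=G_{ia^*(i)},\qquad s_i=e_ip_i^*/T_i^*,\qquad s(S)=\sum_{i\in S}s_i .$$

By (1),

$$s_i\ge\frac{x_i^*}{x_i^*+1/\theta}. \tag{7}$$

The following packing lemma adapts the averaging and nearest-node arguments used for feasible link sets in [10], [11], [13] to fractional shares $s_i$.

*Lemma 4:* Let $m\ge0$ be a function on the nodes with total mass $|m|$. Let $S$ be a set of mobiles such that $\sum_ym(y)\psi_r(i,y)\ge1$ for all $i\in S$.

(i) If $e_i\le(2/r)^\alpha$ for all $i\in S$, then $s(S)\le C|m|$.

(ii) In general, $s(S)\le C(1+D(r))|m|$.

*Proof:* (i) We may assume that $s(S)>0$. For $j\in S$, we have $d(j,a^*(j))\ge r/2$. Hence, with $H=2^\alpha\kappa$,

$$\frac{G_{ia^*(j)}}{e_j}\ge\frac1\kappa\Bigl(1+\frac{d(i,j)}{d(j,a^*(j))}\Bigr)^{-\alpha}\ge\frac{\psi_r(i,j)}H .$$

For each $i\in S$, we have $\sum_{j\in S}G_{ia^*(j)}p_j^*/T_i^*\le1$. Multiply by $s_i$, sum over $i$, and substitute $p_j^*=s_jT_j^*/e_j$. This gives

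$$\sum_{i,j\in S}s_is_j\,\psi_r(i,j)\,\frac{T_j^*}{T_i^*}\le H\,s(S).$$

Since $\psi_r$ is symmetric and $z+1/z\ge2$, the inequality remains true without the factor $T_j^*/T_i^*$. By Markov's inequality, the set

$$S'=\Bigl\{i\in S:\ \sum_{j\in S}s_j\psi_r(i,j)\le2H\Bigr\}$$

has $s(S')\ge s(S)/2$.

For any node $y$, let $i$ be a member of $S'$ nearest to $y$. Then $d(i,j)\le2d(y,j)$ for all $j\in S'$, so $\sum_{j\in S'}s_j\psi_r(y,j)\le2^{\alpha+1}H$. Therefore,

$$s(S')\le\sum_ym(y)\sum_{j\in S'}s_j\psi_r(y,j)\le2^{\alpha+1}H|m| .$$

(ii) By (i), it suffices to treat the mobiles with $e_i>(2/r)^\alpha$. These satisfy $d(i,a^*(i))\le\kappa^{1/\alpha}r/2$, so $\psi_r(i,y)\le C\psi_r(a^*(i),y)$ by (2). Since $T_i^*\ge e_iP^*_{a^*(i)}$, the shares of the mobiles of any one base-station sum to at most 1. Hence, the sum of $s_i\psi_r(i,y)$ over these mobiles is at most $CD(r)$. Multiplying by $m(y)$ and summing over $y$ proves (ii). ■

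*Proof of Theorem 1:* If $\omega_i<1/2$, then concavity and (c) give

$$u_i(\bar x_i)\le U_i+\omega_i\bar x_i\le U_i+u_i(\bar x_i)/2 .$$

Hence, such mobiles contribute at most $2U$ to $U^*$. Let $S$ be the set of covered mobiles with $\omega_i\ge1/2$. By (b), (c), and (7),

$$u_i(x_i^*)\le\rho\min\{x_i^*,\Gamma\}\le\rho\varphi s_i .$$

It therefore suffices to prove that $s(S)\le CL(\varphi U+F)$.

Define a mass on the mobiles $j$ and base-stations $h$ by

$$m(j)=U_j+\pi_jT_j,\qquad m(h)=\eta P_h+\min\{1,\mu_hQ_h\}+\sum_j\pi_jG_{jh}P_h .$$

By Lemma 1(ii) and $\eta\le\lambda_h$, we have $|m|\le4\varphi U+F$. By (c), $\hat x_j\le U_j$. Applying (3) to the last term of (6), we obtain

$$\sum_ym(y)\psi_r(i,y)\ge c\qquad\text{whenever } i\in S \text{ and } \ell_i\le r\le\ell_{\max}. \tag{8}$$

Let $r_n=2^{-n}\ell_{\max}$ and $S_n=\{i\in S:\ r_n/2<\ell_i\le r_n\}$ for $n\ge0$. For $i\in S_n$, we have $e_i\le g_i<(2/r_n)^\alpha$, whichever base-station the optimum uses. By (8) and Lemma 4(i), $s(S_n)\le C|m|$. At most $1+\log_2\Delta$ of these sets are nonempty.

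Alternatively, fix any $r\le\ell_{\max}$. By (8) and Lemma 4(ii), the members of $S$ with $\ell_i\le r$ have total share at most $C(1+D(r))|m|$. The other members lie in at most $1+\log_2(\ell_{\max}/r)$ sets $S_n$. Taking the best of these bounds gives $s(S)\le CL|m|$. ■

*Proof of Corollary 1:* We bound $F$ using Lemma 1.

In case (i), each base-station at full power has $\lambda_hP_h\ge c_0\sigma$. Hence, $F\le\varphi U/(c_0\sigma)$.

For the other cases, note that $P_T\sum_h\mu_h=\sum_h\mu_hP_h\le\varphi U$. In case (ii), Lemma 1(iii) gives

$$\sum_h\mu_h\sum_{h'}P_{h'}\le\frac N{P_T}\sum_j\pi_j\sum_{h'}P_{h'}\le\frac1\sigma\sum_j\pi_jT_j\le\frac{\varphi U}\sigma ,$$

so $F\le2\varphi U/\sigma$.

In case (iii), $Q_h\le P_T(1/\sigma+D(\ell_{\max}))$, so $F\le(1/\sigma+D(\ell_{\max}))\varphi U$. Both $D(\ell_{\max})$ and $L$ are bounded. ■

## Appendix IV: Proof of Theorem 2

Here constants may also depend on $\theta$, $\sigma$, and $\beta$. Let $r=\ell_{\max}$ and $\psi=\psi_r$, and recall that $D(r)\le C$. We keep the notation of Appendix III.

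If $\omega_i<1/2$, then $x_i\ge\min\{1,\bar x_i\}$, so $u_i(\bar x_i)\le U_i\log_2(1+\Gamma)$. Let $\mathcal H$ be the set of base-stations $k(i)$ of the mobiles with $\omega_i\ge1/2$.

For any $h$, apply Lemma 4(ii) with a constant point mass at $h$. By (2), it shows that the mobiles with $k(i)=h$ have total share at most $C$. By (7), $u_i(x_i^*)\le Cs_i\ln\Gamma$. Hence,

$$U^*\le C(U+|\mathcal H|)\ln\Gamma. \tag{9}$$

To bound $|\mathcal H|$, note that $\omega_j\le1/(1+x_j)$ whenever $x_j>0$. With (1), this gives

$$N\pi_j+\sum_{h\ne k(j)}\pi_jG_{jh}P_h\le\omega_jx_j\le\min\{1,\hat x_j\}\le CU_j,\qquad \pi_jT_j\le\hat x_j/\theta. \tag{10}$$

Since $Q_h\le CP_T$, (4) gives $\mu_hQ_h\le C\sum_{k(j)=h}\hat x_j$. Thus, $F\le C\sum_j\min\{1,\hat x_j\}\le CU$.

In the last term of (6), we apply (3) only to the pairs with $h\ne k(j)$. For $h=k(j)$, we have $r^{-\alpha}\le g_j$, and $\psi(i,h)\le C\psi(i,j)$ by (2). By (10), this pair contributes at most $C\hat x_j\psi(i,j)^2$. Consequently, there is a mass $m$ with $|m|\le CU$ such that

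$$\sum_ym(y)\psi(i,y)+\sum_j\hat x_j\psi(i,j)^2\ge c\qquad\text{whenever }\omega_i\ge1/2 .$$

By (2), we may replace $i$ by $k(i)$ after decreasing $c$. Taking $c\le1$, we may also truncate each term of the second sum at 1. Summing over $\mathcal H$ gives

$$c|\mathcal H|\le D(r)|m|+\sum_j\sum_h\min\{1,\hat x_j\psi(h,j)^2\}.$$

If $\hat x_j\le1$, the inner sum is at most $D(r)\hat x_j\le CU_j$. If $\hat x_j>1$, let $R=r\hat x_j^{1/(2\alpha)}$. For each $n\ge0$, there are at most $C4^n\hat x_j^{1/\alpha}$ base-stations within distance $2^{n+1}R$ of $j$. Each one farther than $2^nR$ contributes at most $4^{-\alpha n}$. Hence, the inner sum is at most $C\hat x_j^{1/\alpha}$.

In both cases, the inner sum is at most $CU_j\Gamma^{1/\alpha}/\ln\Gamma$, because $U_j=\ln(1+\hat x_j)$ and $\hat x_j\le\Gamma$. Thus, $|\mathcal H|\le CU\Gamma^{1/\alpha}/\ln\Gamma$, and (9) completes the proof. ■

## Appendix V: Proof of Proposition 2

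Let $\xi=2^{-1/\alpha}$ and $q=\max\{2/(1-\xi),\,5^{2/\alpha}\}$. Place base-station 0 at the origin. For $m=1,\dots,n$, place mobile $m$ at $q^m$ and base-station $m$ at $(1+\xi)q^m$. Base-station $m$ is strongest for mobile $m$, with gain $2q^{-\alpha m}$.

Place two further mobiles, $v$ and $w$, at $-Y$. Choose $Y$ with $q^n\le Y\le Cq^n$ so that all their gains are at least $3g/4$, where $g=Y^{-\alpha}$. Then $\log_2\Delta\le Cn$. Let

$$\tau=\max\{21,4/c_0\},\qquad \eta=4g/(\tau+3)^2,\qquad P_T=c_0/\eta .$$

Then $gP_T>\tau$, so all mobiles are covered.

Set $gp_v=(\tau+1)/2$ and $gp_w=(\tau-1)/2$, and set all other powers to zero. Then $x_v=1$ and $x_w=(\tau-1)/(\tau+3)$, so $U<2$. Take $\omega_v=((\tau+1)/(\tau+3))^2$, all other $\omega_i=1$, all $\mu_h=0$, and $\lambda_h=\eta+E_h$. Direct calculation gives

$$\pi_v+\pi_w=\frac{4\tau}{(\tau+3)^2},\qquad\lambda_0=\frac{4g(\tau+1)}{(\tau+3)^2},$$

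and (P1) holds with equality for $v$ and $w$. For mobile $m$, (P1) is strict, since

$$\frac{G_{mm}}{I_m}\le\frac2{P_0}=\frac{2g}\tau<\frac{3g\tau}{(\tau+3)^2}\le\lambda_m .$$

To see that this is a strict local maximum, use $z=gP_0$, $x_v$, and $p_1,\dots,p_n$ as local coordinates. Since $0<\omega_v<1$ and the inequalities above are strict, there is an $\epsilon>0$ such that the objective nearby is at most

$$1+\frac{z-1}{z+3}-\frac{\eta z}g-\epsilon\Bigl(|x_v-1|+\sum_mp_m\Bigr).$$

Equality holds at our point, and the function of $z$ has its unique maximum at $z=\tau$.

Now switch off base-station 0, and let base-station $m$ serve mobile $m$ with power $P_Tq^{\alpha(m-n)/2}$. Each signal is at least $2gP_T\ge2$. The interference from base-station $l\ne m$ is at most $q^{-\alpha|l-m|/2}$ times the signal, and these factors sum to at most $1/2$. Hence, all $n$ mobiles have SINR at least 1, and $U^*\ge n$. ■

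## Appendix VI: Proof of Proposition 3

Place the base-stations on an $n\times n$ grid with unit spacing, and place one mobile at distance $1/4$ from each. Let $4^\alpha P_T=\Gamma/2$. All distances are at most $2n$, and no SINR can reach the cap.

Let base-station 1 transmit at full power while all others are silent. Then $U=\ln(1+\Gamma/2)$, $\pi_1\ge1/2$, and $\partial U/\partial p_1>0$. For $i\ne1$,

$$\frac{\partial U}{\partial p_i}\le\frac{4^\alpha(2n)^\alpha}{P_T}-\frac{(2n)^{-\alpha}}2<0,$$

because $\Gamma>4(8n)^{2\alpha}$. Hence, this vertex of the feasible box is a strict local maximum.

If all base-stations transmit at full power, every SINR is at least $c$, since $\alpha>2$ and $P_T\ge1$. Thus, $U^*\ge cn^2\ge c\Gamma^{1/\alpha}$. ■

## Appendix VII: Proof of Proposition 4

Let $P_T=1$, let $n$ be large, and let $J=\lceil5n(12n)^\alpha\rceil$. Place $J$ base-stations at the origin and $J$ remote mobiles at $-J^{1/\alpha}$, one assigned to each. For $m=1,\dots,n$, add a small cell with its base-station at $n+m$ and its mobile at $n+m+1/4$.

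Only the small-cell mobiles are covered, so $L=1$. Operating only the small cells gives $U^*\ge cn$, since $\alpha>1$. Also, $B=J+n\le Cn^{\alpha+1}$.

Suppose that all base-stations transmit at full power. For every mobile $i$, we have $G_{ih}/T_i\le1/J$ if $h$ is at the origin, and $G_{ih}/T_i\le(12n)^\alpha/J$ otherwise. Hence, under any assignment, the shares $G_{ia(i)}p_i/T_i=x_i/(1+x_i)$ sum to at most $6/5$. Each throughput is at most twice the corresponding share, so $U<3$.

It remains to show that, under the original assignment, all partial derivatives of $U$ are positive at full power. The remote mobiles have a common interference $I\in[1.9,2.1]$, and their prices $\pi_j$ sum to $1/I^2$. A small-cell mobile has $J(3n)^{-\alpha}\le I_i\le2Jn^{-\alpha}$, so

$$(4n)^\alpha/(2J)\le x_i\le(12n)^\alpha/J .$$

For a base-station at the origin, the derivative is at least

$$\frac1J\Bigl(\frac1I-\frac1{I^2}-\sum_{i\text{ in small cells}}x_i\Bigr)\ge\frac{0.24-0.2}J>0 .$$

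For a small cell, the marginal gain of its own mobile is $x_i\ge(4n)^\alpha/(2J)$. The marginal loss of all other mobiles is at most $1/(JI^2)+C((12n)^\alpha/J)^2=O(n^{\alpha-1}/J)$. Hence, this derivative is also positive for large $n$. ■
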